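# Honest Inference over All Convex Scale-Invariant Smoothness Classes via Kernel Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias-aware confidence interval starts from a named smoothness class, and the class determines the kernel. We show that the class need not be named. Consider the value of a bounded function at a boundary point, and all convex symmetric classes of such functions that are invariant under adding constants and under rescaling with exponent $S$. Such a class admits an honest fixed-length interval only if some kernel, of $L^2$ norm at most $A$ say, has bias at most $\eta h^S$ on it. Given only $(S,A,\eta)$, we construct one interval that is honest on all these classes at once and has radius of the minimax order $n^{-S/(2S+1)}$. Coverage holds for every $n$ in Gaussian white noise of known level. It holds for all large $n$ in density estimation, and in heteroskedastic regression with a positive Lipschitz design density and bounded conditional moments of some order above two. The main tool is a Hardy-space theorem that replaces an arbitrary kernel by one from a fixed compact family and preserves the order of its bias. In Gaussian models with $\alpha\le0.05$, the optimal radius is $A$ times the bias-aware radius for a named class, up to constants depending on $S$ and, when $A>1/\alpha$, a factor $\sqrt{\log A}$. For $\eta=0$ the factor $A$ is exact as $\alpha\to0$. Linear smoothers lose a power of $n$ once $A$ is large. At an interior point under uniform design, the result extends to the classes invariant under a closed orthogonal group exactly when the group is transitive on directions.

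## 1 Introduction

An honest confidence interval for the value $m(0)$ of an unknown function needs a bound on the smoothing bias and a critical value for the noise. Yuan, Klaassen and Dette (2026) argue that these tasks should be separated, and they calibrate the noise by Bernstein-type tail bounds. Suppose that a kernel of $L^2$ norm $A$ has bias at most $\eta h^S$ at bandwidth $h$. With noise level $\sigma$, their oracle two-sided radius is

$$R_n=\min_{h>0}\Big\{\frac{A\sigma q}{\sqrt{nh}}+\eta h^S\Big\},\qquad q=\sqrt{2\log(2/\alpha)}. \tag{1}$$

The smoothness assumption enters this radius only through the three numbers $(S,A,\eta)$. The centre of the interval uses much more, because its kernel must cancel the terms that the assumption leaves unbounded. A local polynomial cancels integer powers of $x$. It does not cancel a cusp $x^\lambda$, and cusps are the examples on which these authors show that normal calibration breaks down. Some other kernel does cancel the cusp, but the analyst does not know which one.

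We ask whether it is enough to know that a suitable kernel *exists*. Equivalently, we ask whether one interval can serve every smoothness class with the same three numbers.

**Our objectives.** Let $\mathcal U(S,A,\eta)$ be the set of bounded functions on $[0,1]$ for which some kernel of norm at most $A$ has bias at most $\eta h^S$ at every $h\le1$. The kernel may depend on the function and is otherwise arbitrary. We seek an interval $\mathrm{CI}$ with two properties.

- **G1 Safety over all classes.** The coverage of $\mathrm{CI}$ is at least $1-\alpha$, with no remainder, uniformly over $\mathcal U(S,A,\eta)$.
- **G2 Minimax sharpness.** The radius of $\mathrm{CI}$ is of order $n^{-S/(2S+1)}$, with no logarithmic loss in $n$ and with the best possible dependence on $A$.

**Our contributions.**

- **C1** We identify $\mathcal U(S,A,\eta)$ as the union of all convex, symmetric, scale-invariant classes of bounded functions with given constants (Proposition 1). For suitable constants it contains infinite power expansions and nowhere differentiable functions. For large $A$, every linear smoother converges on it at a polynomially slower rate than G2 requires (Proposition 2).

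- **C2** We construct a nonlinear estimator whose bias is at most a multiple of the bias of the best kernel of norm at most $A$, at every bounded function (Theorems 1 and 2). It gives G1 and the rate in G2 for every $n$ in white noise (Corollary 1). With an estimated variance, it does so for all large $n$ in regression and density estimation, under the design, moment and boundedness conditions of Theorems 3 and 4. If $A$ and $\eta$ are also unknown, any diverging factor in the radius gives eventual coverage (Corollary 2).

- **C3** We determine the price of not naming the class. In Gaussian models with $\alpha\le0.05$, the optimal radius is of order $AR_n$, apart from a gap of order $\sqrt{\log A}$ when $A>1/\alpha$. For $\eta=0$ the sharp constant as $\alpha\to0$ is $A^2$ in place of $A$ (Theorem 5). We also determine which symmetry is needed at interior points, and show that boundedness cannot be dropped (Propositions 3 and 4).

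**Literature Review.** For one convex class, Donoho (1994) reduces honest inference to the choice of a linear estimator. Donoho and Low (1992) derive kernels and rates from scale invariance, and Armstrong and Kolesár (2018, 2020) develop the resulting intervals. Proposition 1 is a version of their duality. Richardson extrapolation (Schucany and Sommers, 1977) and robust bias correction (Calonico, Cattaneo and Farrell, 2018) remove a bias of known form. Schennach (2020) estimates a bound on the bias under a power-law condition. Low (1997) shows that an honest interval cannot adapt to the *size* of the bias. Our results concern its *form*, so they do not conflict with his.

Cai and Low (2004) and Juditsky and Nemirovski (2020) treat finite unions of convex classes, at a cost that grows with the logarithm of their number. We take the max–min combination of pairwise estimators from the latter paper. Commuting smoothers underlie the consistency of Hausdorff summation methods (Hardy, 1949, Chapter XI). They also underlie the selection rule of Goldenshluger and Lepski (2008), which applies to kernel families indexed by a compact finite-dimensional set. Composing a filter with itself, and thereby squaring its norm, is a standard device for signals that obey an unknown recurrence of given order (Goldenshluger and Nemirovski, 1997; Ostrovskii, 2024). Closest in aim is Zhou (2026), who gives honest confidence sets for a tail index when the bias contains power terms with unknown exponents, and bounds the cost from below by Müntz's formula.

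These results limit the number of classes or the number of unknown parameters. Here the unknown kernel ranges over a ball of $L^2$, which has infinite metric entropy. The new step is Theorem 1, which reduces this ball to a compact family. Proposition 4 shows that compatibility of pairs of classes does not by itself allow such a reduction.

## 2 From One Smoothness Class to All of Them

Let $\mathcal B$ be the set of bounded measurable functions on $[0,1]$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. A *kernel* is a real function $K\in L^2(0,1)$ with $\int K=1$. Its bias at bandwidth $t\in(0,1]$ is

$$b_K(m,t)=\int_0^1K(u)\,m(tu)\,du-m(0).$$

We use two *Gaussian models* with known $\sigma>0$ as benchmarks. The first is white noise, $dY(x)=m(x)\,dx+\sigma n^{-1/2}dW(x)$. The second is $Y_i=m(X_i)+\sigma\varepsilon_i$, $i\le n$, with independent uniform $X_i$ and standard normal $\varepsilon_i$.

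### 2.1 A Smoothness Class Is a Statement about One Kernel

**Definition 1.** A nonempty set $\mathcal F\subset\mathcal B$ is a *smoothness class of order* $S>0$ if it is convex, symmetric and closed under adding constants, and if

$$m\in\mathcal F,\quad 0<a\le1\quad\Longrightarrow\quad a^{-S}m(a\,\cdot)\in\mathcal F.$$

It has *constants* $(A,\eta)$, where $A\ge1$ and $\eta\ge0$, if

$$|m(0)|\le A\|m\|+\eta\qquad\text{for all }m\in\mathcal F. \tag{2}$$

**Proposition 1.** *Let $\mathcal F$ be a smoothness class of order $S$.*

*(a) Suppose that in a Gaussian model, for some $n$ and some $\alpha<1/2$, an interval of fixed finite length is honest on $\mathcal F$. Then $\mathcal F$ has finite constants.*

*(b) The class has constants $(A,\eta)$ if and only if there is a kernel $K$ with $\|K\|\le A$ such that $|b_K(m,t)|\le\eta t^S$ for all $m\in\mathcal F$ and $t\le1$.*

*(c) The union of all smoothness classes of order $S$ with constants $(A,\eta)$ is $\mathcal U(S,A,\eta)$.*

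Thus (2) excludes only classes on which honest fixed-length inference is impossible. Three examples show the range of the definition.

*Taylor classes.* The functions within $M_0x^S$ of a polynomial of degree $k$ form a class with constants $(k+1,(k+1)M_0)$. Hölder balls are contained in classes of this type.

*Power expansions.* Take finitely or infinitely many distinct exponents $\lambda_j>0$ with $\prod_j(1+1/\lambda_j)\le A$. By Müntz's distance formula (Borwein and Erdélyi, 1995, Chapter 4), the span of $1$ and the $x^{\lambda_j}$ has constants $(A,0)$. Allowing a remainder bounded by $M_0x^S$ gives constants $(A,AM_0)$. The cubic-plus-cusp functions simulated by Yuan et al. (2026) lie in $\mathcal U(S,16/3,0)$ for every amplitude. For a single exponent, a suitable kernel is

$$K_\lambda(u)=\frac{1+\lambda}{\lambda^2}\big\{1+\lambda-(1+2\lambda)u^\lambda\big\},\qquad \int_0^1 K_\lambda(u)u^\lambda\,du=0,\qquad\|K_\lambda\|=1+\frac1\lambda. \tag{3}$$

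*Self-similar functions.* For $0<a<1<c$, consider the bounded functions with

$$\big|c\{m(ax)-m(0)\}-\{m(x)-m(0)\}\big|\le M_0x^S.$$

The kernel $(ca^{-1}\mathbf 1_{[0,a]}-1)/(c-1)$ has bias at most $M_0t^S/(c-1)$ on this class. Even for $M_0=0$, its members are arbitrary on $(a,1]$. For $S=2$ and $M_0=ca^2/2$ it contains the Weierstrass function $\sum_{j\ge0}c^{-j}\cos(a^{-j}x)$, which is nowhere differentiable if $ca\le1$.

### 2.2 Theoretical Limitations of Linear Smoothers

A linear smoother is an estimator $w_0+\sum_iw_iY_i$ whose weights depend only on the design. With fixed tuning, this covers local polynomials, series estimators, Richardson extrapolation and robust bias correction.

**Proposition 2.** *Let $A>3$ and $4n>\sigma^2$. In Gaussian regression, every linear smoother $\hat\theta$ satisfies*

$$\sup_{m\in\mathcal U(S,A,0),\ |m|\le1}\mathbb E_m|\hat\theta-m(0)|\ \ge\ \frac1{16}\Big(\frac{\sigma^2}{4n}\Big)^{e(A)},\qquad e(A)=\frac{\log8}{\log\{32(A-1)\}}.$$

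The exponent $e(A)$ is below $1/2$ and tends to zero as $A$ grows. The interval constructed next has radius of order $n^{-1/2}$ on the same set. Hence G2 requires a nonlinear centre.

### 2.3 Bias Control by Kernel Composition

Write $\mathbb H_c=\{s\in\mathbb C:\operatorname{Re}s>c\}$, and let $\widetilde g(s)=\int_0^1g(u)u^s\,du$ be the Mellin transform. Smoothing with $g$ and then averaging over bandwidths with $g'$ amounts to smoothing with

$$(g*g')(u)=\int_u^1g(u/v)\,g'(v)\,\frac{dv}v .$$

This operation multiplies Mellin transforms, so it is commutative.

Fix $\delta\in(0,1/4]$, $\kappa\in(0,1]$ and $\tau>0$, and put

$$\bar A=(A^2+\tau^2)^{(1+23\delta)/2},\qquad L=\frac{\bar A^2}{\sqrt{1-2\delta}},\qquad M=\frac{2\bar A^2}{\tau\sqrt\kappa}.$$

The *default tuning* is $\tau=A$, $\kappa=1$ and $\delta=1/\{4+23\log(2A^2)\}$. It gives $L\le8A^2$ and $M\le11A$.

Let $\mathcal G$ be the set of functions $G$ that are holomorphic on $\mathbb H_{-1/2-\delta}$, real on the real axis, bounded in modulus by $\bar A$, and satisfy $G(0)=1$.

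**Theorem 1 (regularization of an arbitrary kernel).** *For every kernel $K$ with $\|K\|\le A$ there is $G_K\in\mathcal G$ such that*

$$|G_K(s)|\le\frac{\bar A}\tau\,\big|(1+s)\widetilde K(s)\big|\qquad\text{for all }s\in\mathbb H_{-1/8}. \tag{4}$$

The transform $\widetilde K$ is defined only on $\mathbb H_{-1/2}$, whereas $G_K$ extends beyond that half-plane. This extension will control the noise. Inequality (4) says that $\widetilde K$ divides $G_K$, and this will preserve the bias bound.

Take the base kernel $\phi(u)=\kappa^{-1}u^{1/\kappa-1}$, which is uniform when $\kappa=1$. Let $\mathcal H=L^2((0,1),v^{2\delta}dv)$, with norm $\|\cdot\|_\delta$, and define

$$T:L^2(0,1)\to\mathcal H,\qquad (Tg)(v)=\int_0^1\phi(u)\,g(vu)\,du.$$

Minkowski's inequality and direct integration give

$$\|T\|_{\rm op}\le t_1:=\frac1{1-\kappa/2},\qquad\|T\|_{\rm HS}=t_2:=\{2\delta\kappa(2-\kappa)\}^{-1/2}. \tag{5}$$

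For $h\le1$, the function $\mu_h=T\,m(h\,\cdot)$ lists the local averages of $m$ at all bandwidths below $h$.

For $G,G'\in\mathcal G$, Lemma D.1 provides a real function $Q_{G,G'}$ with

$$\widetilde Q_{G,G'}(s)=\frac{G(s)G'(s)}{1+s},\qquad\int_0^1Q_{G,G'}=1,\qquad\int_0^1Q_{G,G'}^2(v)\,v^{-2\delta}\,dv\le L^2. \tag{6}$$

By (5) and (6), the kernels $Q_{G,G'}*\phi$ lie in a compact subset of $L^2$. Our estimator applies the following functional to an estimate of $\mu_h$:

$$\Psi(g)=\sup_{G\in\mathcal G}\ \inf_{G'\in\mathcal G}\ \int_0^1Q_{G,G'}(v)\,g(v)\,dv. \tag{7}$$

In (7), one player chooses a bias correction to raise the estimate and the other chooses one to lower it. Both corrections are applied, so either player can remove the bias by playing $G_K$. The benchmark is the bias of the best kernel,

$$\beta_A(m,h)=\inf_{\|K\|\le A}\ \sup_{0<t\le h}|b_K(m,t)|.$$

**Theorem 2 (oracle inequality over all kernels).** *For every $m\in\mathcal B$, every $h\le1$ and every $\hat\mu\in\mathcal H$,*

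$$|\Psi(\hat\mu)-m(0)|\le L\,\|\hat\mu-\mu_h\|_\delta+M\,\beta_A(m,h). \tag{8}$$

Inequality (8) is deterministic. It uses the boundedness of $m$, but no numerical bound on $m$ appears in it. Calibration now requires only a tail bound for one norm, and no limit law for $\Psi(\hat\mu)$ is needed.

**Corollary 1 (white noise).** *Let $\hat\mu(v)=(hv)^{-1}\int_0^{hv}\phi\{x/(hv)\}\,dY(x)$. For every $n$, $\sigma$, $\alpha$ and $h\le1$, the interval*

$$\Big[\Psi(\hat\mu)\pm\Big\{\frac{L\sigma(t_2+qt_1)}{\sqrt{nh}}+M\eta h^S\Big\}\Big]$$

*has coverage at least $1-\alpha$ at every $m\in\mathcal U(S,A,\eta)$.*

The choice $h\asymp n^{-1/(2S+1)}$ gives the rate in G2. For $\eta=0$, the choice $h=1$ gives a radius proportional to $\sigma/\sqrt n$. In that case coverage holds at every amplitude of $m$, however small the noise is.

## 3 Empirical Calibration for Regression

We observe i.i.d. pairs $(X_i,Y_i)$, and $m\in\mathcal B$ is a version of $\mathbb E(Y\mid X=\cdot)$. The constants $B\ge1$ and $\varsigma>2$ below are not known to the statistician.

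**Assumption 1.** $X$ has a density $f$ on $[0,1]$ with $1/B\le f\le B$ and Lipschitz constant at most $B$.

**Assumption 2.** $\mathbb E(|Y|^\varsigma\mid X)\le B$ almost surely.

The conditional variance $V$ may vanish and may be discontinuous.

### 3.1 Fixed-$\eta$ and Minimax Intervals

Put $N=nh$ and $J=\lceil N^{1-\delta}\rceil$, and split $(0,1]$ into equal bins $I_1,\dots,I_J$. Let $N_j$ be the number of observations with $X_i/h\in I_j$. Let $\bar Y_j$ and $\hat v_j$ be the empirical mean and variance of their responses. With $a_j=T\mathbf 1_{I_j}$, and with empty bins omitted, define

$$\hat\mu=\sum_j\bar Y_j\,a_j,\qquad\hat\Sigma=\sum_j\frac{\hat v_j}{N_j}\,a_j\otimes a_j.$$

For a positive operator $\Sigma$ on $\mathcal H$, write $\rho(\Sigma)=2\sqrt{\operatorname{tr}\Sigma}+q\sqrt{\|\Sigma\|_{\rm op}}$. The interval is

$$\mathrm{CI}=\big[\Psi(\hat\mu)\pm(L\hat\rho+M\eta h^S)\big],\qquad\hat\rho=\rho(\hat\Sigma)+\frac1{\sqrt N\log n}. \tag{9}$$

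To describe its length, let $v_j=\operatorname{Var}(Y\mid X/h\in I_j)$, let $f_j$ be the mean of $f$ on $hI_j$, and put $\sigma_n^2=\max_jv_j/f_j$. Note that $\sigma_n\le B$.

**Theorem 3 (regression).** *Suppose Assumptions 1 and 2 hold. Fix $\alpha$, $\delta$, $\kappa$ and $c>0$, and let $h\le1$ be deterministic with $nh\ge n^c$. There is $n_0$, depending only on $(\alpha,\delta,\kappa,c,B,\varsigma)$, such that*

$$\mathbb P\{m(0)\in\mathrm{CI}\}\ge1-\alpha$$

*whenever $n\ge n_0$ and $\beta_A(m,h)\le\eta h^S$. In particular this holds for every $m\in\mathcal U(S,A,\eta)$. Moreover, uniformly over the laws satisfying the assumptions,*

$$\sqrt{nh}\,\hat\rho\le\sigma_n(2t_2+qt_1)+o_{\mathbb P}(1). \tag{10}$$

With $h\asymp n^{-1/(2S+1)}$ the radius is $O_{\mathbb P}(n^{-S/(2S+1)})$. If $h\to0$ and both $m$ and $V$ are continuous at $0$, then $\sigma_n^2\to V(0)/f(0)$.

### 3.2 Intervals Free of $\eta$ and $A$

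**Corollary 2.** *Fix $S>0$ and any sequence $d_n\to\infty$. Compute $\Psi(\hat\mu)$ with $h=n^{-1/(2S+1)}$, $\delta=1/4$, $\kappa=\tau=1$, and $\max(1,d_n^{1/30})$ in place of $A$. Then, for every $A\ge1$ and $\eta\ge0$,*

$$\mathbb P\big\{|\Psi(\hat\mu)-m(0)|\le d_n\,n^{-S/(2S+1)}\big\}\to1,$$

*uniformly over the laws that satisfy Assumptions 1 and 2 and have $m\in\mathcal U(S,A,\eta)$.*

By Proposition 1, this single sequence of intervals is eventually honest on every smoothness class of order $S$ that admits any honest fixed-length interval. Theorem 5(a), applied with large $\eta$, shows that $d_n$ must diverge.

## 4 Empirical Calibration for Density Estimation

Let $X_1,\dots,X_n$ be i.i.d. and nonnegative, with a density whose restriction to $[0,1]$ is $m\in\mathcal B$. Define

$$W_i(v)=\frac1{Nv}\,\phi\Big(\frac{X_i}{hv}\Big)\mathbf 1\{X_i\le hv\},\qquad\hat\mu=\sum_iW_i,\qquad\hat\Sigma=\sum_iW_i\otimes W_i,$$

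and form the interval (9) from these quantities.

**Theorem 4 (density).** *Replace Assumptions 1 and 2 by the condition $m\le B$. Then the conclusions of Theorem 3 and Corollary 2 hold, with $\sigma_n^2=\sup_{x\le h}m(x)$.*

## 5 The Price and the Scope of Class-Free Bias Control

### 5.1 The Variance Inflation Is Squared

Let $\mathcal U^*=\{m\in\mathcal U(S,A,\eta):|m|\le2\}$. Call a sequence of intervals *asymptotically honest* if its coverage is at least $1-\alpha-o(1)$ uniformly over $\mathcal U^*$. Its length may be random. In the next theorem, "our interval" means that of Corollary 1 in white noise and (9) in regression. For $\eta>0$, put $h_n=\{A\sigma q/(\eta\sqrt n)\}^{2/(2S+1)}$.

**Theorem 5 (optimal radius).** *Consider either Gaussian model, and fix $S>0$, $A>1$ and $\alpha\le0.05$.*

*(a) Let $\eta>0$. With the default tuning and $h=h_n$, at every continuous $m\in\mathcal U^*$, the radius of our interval is with probability tending to one at most*

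$$C\,\Big\{1+\sqrt{\frac{\log(2A)}{\log(2/\alpha)}}\Big\}\,A\,R_n,$$

*where $C$ is universal. Conversely, there is a continuous $m_0\in\mathcal U^*$ such that every asymptotically honest sequence satisfies*

$$\liminf_n\ \mathbb P_{m_0}\{\text{radius}\ge c_S\,A\,R_n\}\ge\tfrac12,$$

*where $c_S>0$ depends only on $S$.*

*(b) Let $\eta=0$ and $\epsilon>0$. With $h=1$ and tuning that depends only on $(A,\epsilon)$, at every continuous $m\in\mathcal U^*$, the radius of our interval is with probability tending to one at most*

$$A^2\sigma\,\{(1+\epsilon)q+C(A,\epsilon)\}/\sqrt n.$$

*Conversely, there is a continuous $m_0\in\mathcal U^*$ such that every asymptotically honest sequence satisfies*

$$\liminf_n\ \mathbb P_{m_0}\big\{\text{radius}\ge A^2\sigma(z_{1-\alpha}-1)/\sqrt n\big\}\ge\tfrac12 .$$

Here $z_{1-\alpha}$ is the standard normal quantile. In white noise the radius is deterministic, so the upper bounds hold on all of $\mathcal U(S,A,\eta)$.

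Since $z_{1-\alpha}/q\to1$ as $\alpha\to0$, the bounds in (b) agree to first order. A named class with constants $(A,0)$ allows the radius $A\sigma q/\sqrt n$, so omitting the name turns $A$ into $A^2$. The lower bound in (b) uses only functions $c_0+c_1x^\lambda$. To first order in this regime, the whole infinite-dimensional union is no harder than that three-parameter family.

### 5.2 Interior Points and Several Covariates

Definition 1 applies to functions on the unit ball of $\mathbb R^d$, with $\|\cdot\|$ taken under the uniform distribution. For a closed group $\Gamma$ of orthogonal matrices, let $\mathcal U_\Gamma(S,A,\eta)$ be the union of the $\Gamma$-invariant classes of order $S$ with constants $(A,\eta)$. Write $\bar m(u)$ for the mean of $m$ over the sphere of radius $u^{1/d}$.

**Proposition 3.** *(a) If $\Gamma$ is transitive on the unit sphere, then $\bar m\in\mathcal U(S/d,A,\eta)$ for every $m\in\mathcal U_\Gamma(S,A,\eta)$.*

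*(b) Otherwise there are two $\Gamma$-invariant classes with constants $(A,0)$, for some finite $A$, that have the following property in Gaussian regression with uniform design. For every $n$, an interval that is honest on their continuous $[0,1]$-valued members satisfies $\sup_m\mathbb P_m(\text{length}\ge1)\ge1-2\alpha$, the supremum being over those members.*

In case (a) with uniform design, Theorem 3 applied to $(|X_i|^d,Y_i)$ gives an honest interval with radius of order $n^{-S/(2S+d)}$. For $d=1$, transitivity means invariance under reflection.

### 5.3 Compatibility of Pairs Is Not Enough

For $\epsilon\in(0,1)$, let $\mathcal F_\epsilon$ consist of the square-integrable functions, bounded or not, with

$$m(x)-m(0)=-2\sqrt\epsilon\,\{m(\epsilon x)-m(0)\}\qquad\text{for all }x\in[0,1].$$

These sets meet every requirement of Definition 1 except boundedness.

**Proposition 4.** *Each $\mathcal F_\epsilon$ has an unbiased kernel of norm at most $3$, and any two have a common unbiased kernel of norm at most $9$. Nevertheless, in white noise with $\alpha<1/2$, no interval of fixed finite length is honest on $\bigcup_\epsilon\mathcal F_\epsilon$.*

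## 6 Conclusions

At a boundary point, a convex, symmetric, scale-invariant class of bounded functions can be replaced by three numbers. One interval then covers every class with those numbers at the usual minimax rate. The cost is one further factor of the kernel norm, up to the factors stated in Theorem 5. The centre must be nonlinear when $A$ is large, and tail-bound calibration handles this without a distributional approximation.

The order $S$ must still be supplied, as Low's theorem requires. For a function known to lie in a Hölder ball, a local polynomial remains preferable. The results are theoretical: we have not optimized the numerical constants or analysed an algorithm for (7). Whether the factor $\sqrt{\log A}$ in Theorem 5(a) can be removed for $A>1/\alpha$ is open.

## Appendix A. Proofs of Results in Section 2

**Proof of Proposition 1.** (a) Let $\ell$ be the length. Apply Lemma D.4 with $m_0=0$ and $d=z_{1-\alpha}/2$, and use Markov's inequality. This gives $\epsilon>0$ such that $\mathbb P_0\{m(0)\in\mathrm{CI}\}>1/2$ whenever $m\in\mathcal F$ and $\|m\|\le\epsilon$. Also $\mathbb P_0(0\in\mathrm{CI})>1/2$, so $|m(0)|\le\ell$ for these $m$. A general $m\in\mathcal F$ can be shrunk towards $0$ within $\mathcal F$. Hence $|m(0)|\le\ell+\ell\|m\|/\epsilon$.

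(b) The kernel bound at $t=1$ implies (2). Conversely, the ball $\{\|K\|\le A\}$ is convex and weakly compact. The function $m(0)-\int Km$ is affine in each argument and weakly continuous in $K$. By the minimax theorem of Fan (1953),

$$\min_{\|K\|\le A}\ \sup_{m\in\mathcal F}\Big\{m(0)-\int Km\Big\}=\sup_{m\in\mathcal F}\{m(0)-A\|m\|\}\le\eta.$$

Let $K$ attain the minimum. Since $\mathcal F$ contains all constants, $\int K=1$. Applying the inequality to $\pm t^{-S}m(t\,\cdot)$ gives $|b_K(m,t)|\le\eta t^S$.

(c) One inclusion is (b). For the other, note that $b_K(a^{-S}m(a\,\cdot),t)=a^{-S}b_K(m,at)$. Thus $\{m\in\mathcal B:|b_K(m,t)|\le\eta t^S\text{ for all }t\le1\}$ is a smoothness class, and it has constants $(A,\eta)$ if $\|K\|\le A$. ∎

**Proof of Proposition 2.** Put $\gamma=1/(A-1)$ and $\lambda_j=\gamma(1+j/k)$ for $1\le j\le k$. By (3), the functions $\pm1$ and $\pm x^{\lambda_j}$ lie in the set under consideration. The risk of a linear smoother is convex in $m$, so it suffices to bound the risk from below on their convex hull.

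Let $\xi_j$ be independent standard exponential variables. Partial fractions give

$$\psi(x):=\mathbb P\Big\{\sum_j\frac{\xi_j}{\lambda_j}\le\log\frac1x\Big\}=1-\sum_jc_jx^{\lambda_j},\qquad c_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$

Here

$$|c_j|=\frac{(2k)!}{k!\,(k+j)\,(j-1)!\,(k-j)!}\le\binom{2k}k\binom{k-1}{j-1},$$

so $1+\sum_j|c_j|\le8^k$. Thus $g=8^{-k}\psi$ and $-g$ lie in the convex hull, and $g(0)=8^{-k}$. Since $0\le\psi\le1$,

$$\|\psi\|^2\le\int\psi=\prod_j\frac{\lambda_j}{1+\lambda_j}\le(2\gamma)^k,\qquad\text{so}\qquad\|g\|^2\le(\gamma/32)^k.$$

Take the smallest $k$ with $(\gamma/32)^k\le\sigma^2/(4n)$. The laws under $g$ and $-g$ have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. One of the two risks is therefore at least $8^{-k}/2$. Minimality of $k$ gives the stated bound. ∎

**Proof of Theorem 1.** We use standard facts on outer functions and Blaschke products (Duren, 1970, Chapters 2 and 11).

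**Step 1** (a bounded multiple of $\widetilde K$). The Laguerre functions $\ell_k(\log(1/u))$, $k\ge0$, form an orthonormal basis of $L^2(0,1)$. Their Mellin transforms are $w^k/(1+s)$, where $w=s/(1+s)$ maps $\mathbb H_{-1/2}$ onto the unit disc. Hence $H=(1+s)\widetilde K(s)$, as a function of $w$, lies in the Hardy space $H^2$. It has real coefficients, norm $\|K\|$ and value $1$ at $w=0$.

Let $O$ be the outer function with boundary modulus $(\tau^2+|H|^2)^{-1/2}$ and $O(0)>0$. It is real on the real axis and $|O|\le1/\tau$. Jensen's inequality gives $O(0)\ge(\tau^2+A^2)^{-1/2}$. The product $F=HO$ lies in $H^2$ and has boundary modulus at most $1$, so $|F|\le1$.

From now on we regard $F$ and $H$ as functions of $z=s+1/2\in\mathbb H_0$. We have

$$|F|\le\min(1,|H|/\tau),\qquad F(1/2)\ge(\tau^2+A^2)^{-1/2}. \tag{A.1}$$

**Step 2** (zeros far from the boundary). Let $Z$ be the zeros $\lambda$ of $F$ with $\operatorname{Re}\lambda>1/8$, counted with multiplicity. Let $\Pi$ be the Blaschke product of the factors

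$$\pi_\lambda(z)=\frac{z-\lambda}{z+\bar\lambda},\qquad\lambda\in Z,$$

each multiplied by a unimodular constant that makes it positive at $1/2$. Then $F=\Pi F_1$, where $|F_1|\le1$ and $F_1$ has no zeros in $\mathbb H_{1/8}$. Since $Z$ is closed under conjugation, $\Pi$ and $F_1$ are real on the real axis.

The corresponding factors for the larger half-plane $\mathbb H_{-\delta}$ are $\pi^\delta_\lambda(z)=(z-\lambda)/(z+\bar\lambda+2\delta)$. They satisfy $|\pi^\delta_\lambda|\le|\pi_\lambda|$ on $\mathbb H_0$. Put $a=\operatorname{Re}\lambda$ and $r=|1/2+\lambda|$. Since $\delta\le1/4$ and $a>1/8$,

$$\log\frac{|\pi_\lambda(1/2)|}{|\pi^\delta_\lambda(1/2)|}=\frac12\log\Big\{1+\frac{4\delta(1/2+a+\delta)}{r^2}\Big\}\le\frac{14\delta a}{r^2}.$$

On the other hand,

$$-\log|\pi_\lambda(1/2)|=-\frac12\log\Big(1-\frac{2a}{r^2}\Big)\ge\frac a{r^2}.$$

Thus $|\pi_\lambda^\delta(1/2)|\ge|\pi_\lambda(1/2)|^{1+14\delta}$. The product $\Pi_\delta$ of the $\pi_\lambda^\delta$, normalized in the same way, therefore converges on $\mathbb H_{-\delta}$. It is real on the real axis and bounded by $1$, and

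$$|\Pi_\delta|\le|\Pi|\ \text{ on }\mathbb H_0,\qquad\Pi_\delta(1/2)\ge\Pi(1/2)^{1+14\delta}. \tag{A.2}$$

**Step 3** (the remaining factor). The function $\psi=-\log|F_1|$ is nonnegative and harmonic on $\mathbb H_{1/8}$. For $x=\operatorname{Re}z-1/8>0$ and $b>0$, Harnack's inequality in a half-plane reads

$$\frac x{x+b}\,\psi(z)\le\psi(z+b)\le\frac{x+b}x\,\psi(z).$$

Take the branch of $\log F_1$ on $\mathbb H_{1/8}$ that is real on the real axis, and define

$$F_2(z)=F_1(z+\delta)\,F_1(z+3/8)^{10\delta}.$$

Because $\delta\le1/4$, this function is holomorphic on $\mathbb H_{-\delta}$. It is bounded by $1$ and real on the real axis. If $\operatorname{Re}z\ge3/8$, then $x\ge1/4$ and

$$-\log|F_2(z)|\ge(1-4\delta)\,\psi(z)+10\delta\cdot\tfrac25\,\psi(z)=\psi(z).$$

At $z=1/2$ we have $x=3/8$, so $-\log F_2(1/2)\le(1+8\delta/3+20\delta)\,\psi(1/2)$. Consequently

$$|F_2|\le|F_1|\ \text{ on }\mathbb H_{3/8},\qquad F_2(1/2)\ge F_1(1/2)^{1+23\delta}. \tag{A.3}$$

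**Step 4** (conclusion). By (A.1)–(A.3), $(\Pi_\delta F_2)(1/2)\ge F(1/2)^{1+23\delta}\ge1/\bar A$. Hence

$$G_K(s)=\frac{(\Pi_\delta F_2)(s+1/2)}{(\Pi_\delta F_2)(1/2)}$$

belongs to $\mathcal G$. For $s\in\mathbb H_{-1/8}$, the same three displays give $|G_K|\le\bar A|F|\le\bar A|H|/\tau$, which is (4). ∎

**Proof of Theorem 2.** By (6) and the Cauchy–Schwarz inequality, $\Psi$ is $L$-Lipschitz on $\mathcal H$, and in particular measurable. It remains to bound $|\Psi(\mu_h)-m(0)|$.

Fix a kernel $K$ with $\|K\|\le A$ and any $G'\in\mathcal G$. Put $Q=Q_{G_K,G'}$ and

$$\Xi(s)=\frac{G_K(s)\,G'(s)}{(1+s)(1+\kappa s)\widetilde K(s)},\qquad s\in\mathbb H_{-1/8}.$$

By (4), $|\Xi(s)|\le\bar A^2/(\tau|1+\kappa s|)$ away from the zeros of $\widetilde K$, so these singularities are removable. Lemma D.1 with $c=-1/8$ yields $\nu$ with $\widetilde\nu=\Xi$ and $\int\nu^2u^{3/4}du\le\bar A^4/(\tau^2\kappa)$. Since $\int u^{-3/4}du=4$, the Cauchy–Schwarz inequality gives $\int|\nu|\le M$.

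We have $\widetilde\phi(s)=1/(1+\kappa s)$. Thus the integrable functions $Q*\phi$ and $\nu*K$ have the same moments, and so they agree almost everywhere. Because $m$ is bounded, Fubini's theorem gives

$$\int Q\mu_h-m(0)=\int(Q*\phi)(u)\,\{m(hu)-m(0)\}\,du=\int\nu(v)\,b_K(m,hv)\,dv.$$

This is at most $M\sup_{t\le h}|b_K(m,t)|$ in absolute value, for every $G'$. Finally, $Q_{G,G'}=Q_{G',G}$ implies

$$\inf_{G'}\int Q_{G_K,G'}\,\mu_h\ \le\ \Psi(\mu_h)\ \le\ \sup_G\int Q_{G_K,G}\,\mu_h.$$

Taking the infimum over $K$ proves (8). ∎

**Proof of Corollary 1.** The error $\hat\mu-\mu_h$ is a centred Gaussian element of $\mathcal H$ with covariance $\sigma^2TT^*/(nh)$. By (5) and Gaussian concentration, its norm exceeds $\sigma(t_2+qt_1)/\sqrt{nh}$ with probability at most $e^{-q^2/2}\le\alpha$. Now apply (8). ∎

## Appendix B. Proofs of Results in Sections 3 and 4

In this appendix, constants depend only on $(\alpha,\delta,\kappa,c,B,\varsigma)$, and all limits are uniform over the admissible laws. Put $\epsilon_n=1/(3\sqrt N\log n)$. Since $N\ge n^c$, we have $N^{-1/2-b}=o(\epsilon_n)$ for every $b>0$.

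**Proof of Theorem 3.** By (8), the coverage statement follows once we show that $\mathbb P(\|\hat\mu-\mu_h\|_\delta>\hat\rho)\le\alpha$ for large $n$.

**Step 1** (bin counts). The count $N_j$ is binomial with mean $Nf_j/J\ge N^\delta/(2B)$. By Chernoff's inequality and a union bound, the event

$$\mathcal E=\Big\{\max_j\Big|\frac{JN_j}{Nf_j}-1\Big|\le N^{-\delta/4}\Big\}$$

has probability tending to one. We condition on the bin labels of all observations and work on $\mathcal E$. The responses are then independent. Those in bin $j$ have mean $\theta_j=\mathbb E(Y\mid X/h\in I_j)$, variance $v_j$ and $\varsigma$-th absolute moment at most $B$.

**Step 2** (discretization). Let $m_J$ be the step function obtained by averaging $m(h\,\cdot)$ over each bin. We have $|m|\le B$ almost everywhere. By Assumption 1, $\theta_j$ differs from the value of $m_J$ on $I_j$ by at most $C/J$.

The function $\phi_v(u)=v^{-1}\phi(u/v)\mathbf 1\{u\le v\}$ is nonnegative, integrates to one and has total variation at most $2/(\kappa v)$. The difference $m_J-m(h\,\cdot)$ integrates to zero on each bin. Therefore

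$$\big|T\{m_J-m(h\,\cdot)\}(v)\big|\le C\min\{1,(Jv)^{-1}\}.$$

Squaring and integrating against $v^{2\delta}$ gives

$$\Big\|\sum_j\theta_ja_j-\mu_h\Big\|_\delta^2\le CJ^{-1-2\delta}\le CN^{-1-\delta/2},$$

where we used $(1-\delta)(1+2\delta)\ge1+\delta/2$. This norm is thus at most $\epsilon_n$ for large $n$.

**Step 3** (stochastic error). For an observation in bin $j$, put $Z_i=(Y_i-\theta_j)a_j/N_j$. Then $\hat\mu-\sum_j\theta_ja_j=\sum_iZ_i$, with conditional covariance $\Sigma=\sum_j(v_j/N_j)\,a_j\otimes a_j$. The functions $\sqrt J\,\mathbf 1_{I_j}$ are orthonormal, so

$$J\sum_ja_j\otimes a_j\preceq TT^*,\qquad J\sum_j\|a_j\|_\delta^2\le t_2^2,\qquad J\|a_j\|_\delta^2\le t_1^2. \tag{B.1}$$

Let $p=\min(\varsigma,4)$. On $\mathcal E$,

$$\sum_i\mathbb E\|Z_i\|_\delta^p\le C\Big(\max_j\frac{\|a_j\|_\delta}{N_j}\Big)^{p-2}\sum_j\frac{\|a_j\|_\delta^2}{N_j}\le CN^{-p/2-\delta(p-2)/2}=o(\epsilon_n^p).$$

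By Lemma D.2, $\|\sum_iZ_i\|_\delta\le\rho(\Sigma)+\epsilon_n$ except with conditional probability at most $3\alpha/4+o(1)$.

**Step 4** (variance proxy). Lemma D.3 with $r=p/2$, applied to the squares $(Y_i-\theta_j)^2$, gives

$$\mathbb E|\hat v_j-v_j|\le CN_j^{-(1-2/p)}+v_j/N_j.$$

By (B.1), the conditional expectation of the trace norm of $\hat\Sigma-\Sigma$ is at most $CN^{-1-\delta(1-2/p)}$. Moreover

$$|\rho(\hat\Sigma)-\rho(\Sigma)|\le2\,|\operatorname{tr}(\hat\Sigma-\Sigma)|^{1/2}+q\,\|\hat\Sigma-\Sigma\|_{\rm op}^{1/2}. \tag{B.2}$$

Hence the left side of (B.2) is at most $\epsilon_n$ with probability tending to one.

**Step 5** (conclusion). Steps 1–4 show that $\|\hat\mu-\mu_h\|_\delta\le\rho(\hat\Sigma)+3\epsilon_n=\hat\rho$, except with probability at most $3\alpha/4+o(1)$. This is at most $\alpha$ for large $n$. On $\mathcal E$, (B.1) also gives $\Sigma\preceq(1+o(1))\,\sigma_n^2TT^*/N$. Together with (5) and Step 4, this proves (10). ∎

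**Proof of Corollary 2.** Here $N^{-1/2}=h^S=n^{-S/(2S+1)}$. The preceding proof applies at every level $\alpha$, so $\|\hat\mu-\mu_h\|_\delta=O_{\mathbb P}(h^S)$ uniformly. The constants $L$ and $M$ are $O(d_n^{27/60})=o(d_n)$. Once $d_n^{1/30}\ge A$, the bias term in (8) is at most $M\eta h^S$. The error is therefore $o_{\mathbb P}(d_nh^S)$. ∎

**Proof of Theorem 4.** Now $\mathbb E\hat\mu=\mu_h$. Since $\phi\le1/\kappa$,

$$\|W_i\|_\delta^2\le\frac2{\kappa^2N^2}\Big(\frac{X_i}h\Big)^{2\delta-1}\mathbf 1\{X_i\le h\}.$$

Take $p=2+2\delta$. Then $p(1/2-\delta)<1$, so $\sum_i\mathbb E\|W_i\|_\delta^p\le CN^{1-p}=o(\epsilon_n^p)$. The covariance of $\hat\mu$ is dominated by $\Sigma'=\mathbb E\hat\Sigma$, and $\Sigma'\preceq\sigma_n^2TT^*/N$. By Lemma D.2, $\|\hat\mu-\mu_h\|_\delta\le\rho(\Sigma')+\epsilon_n$ except with probability at most $3\alpha/4+o(1)$.

Apply Lemma D.3 with $r=p/2$, first to the numbers $\|W_i\|_\delta^2$ and then to the Hilbert–Schmidt operators $W_i\otimes W_i$. It shows that $\operatorname{tr}(\hat\Sigma-\Sigma')$ and $\|\hat\Sigma-\Sigma'\|_{\rm op}$ are both $O_{\mathbb P}(N^{-1-(1-2/p)})$. By (B.2), $|\rho(\hat\Sigma)-\rho(\Sigma')|\le\epsilon_n$ with probability tending to one. Step 5 above and the proof of Corollary 2 now apply. ∎

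## Appendix C. Proofs of Results in Section 5

**Proof of Theorem 5.** Write $z=z_{1-\alpha}$. For $\alpha\le0.05$, the ratio $q/z$ is bounded by a universal constant. For $\eta>0$ and $h=h_n$,

$$\eta h^S=\frac{A\sigma q}{\sqrt{nh}},\qquad\eta h^S\le R_n\le2\eta h^S. \tag{C.1}$$

**Step 1** (upper bounds). In Gaussian regression with continuous $m$ we have $\sigma_n\to\sigma$. By Corollary 1 and (10), in both models the radius is at most

$$\frac{L\{\sigma(2t_2+qt_1)+o_{\mathbb P}(1)\}}{\sqrt{nh}}+M\eta h^S.$$

The default tuning gives $L\le8A^2$, $M\le11A$, $t_1=2$ and $t_2\le C\sqrt{\log(2A)}$. With (C.1), this proves the upper bound in (a). For (b), note that $Lt_1\to A^2$ as $\tau,\delta,\kappa\to0$.

**Step 2** (reduction of the lower bound in (a)). It suffices to find a fixed continuous $m_0\in\mathcal U^*$ and, for all large $n$, a function $m_1\in\mathcal U^*$ with

$$n\|m_1-m_0\|^2\le\sigma^2z^2/20,\qquad|m_1(0)-m_0(0)|\ge c'_SA\eta h^S, \tag{C.2}$$

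where $c'_S>0$ depends only on $S$. Indeed, apply Lemma D.4 with $d=z/2$ and use Markov's inequality. Under $m_0$, the interval then contains both values with probability at least $\Phi(z/2)-1/5-\alpha-o(1)$, which exceeds $1/2$ for large $n$.

Let $A_0=1+\max(1,4/S)$. If $A<A_0$, take $m_0=0$ and $m_1(x)=c\eta(h^S-x^S)_+$ with $c\le1$. The uniform kernel has bias at most $\eta t^S$ at $m_1$, and $n\|m_1\|^2\le c^2A_0^2\sigma^2q^2$. Thus (C.2) holds for a small $c$ depending only on $S$.

**Step 3** (the case $A\ge A_0$). Put $\gamma=1/(A-1)$, so that $\gamma\le\min(2/A,S/4)$. Let $m_0(x)=x^\gamma$ and $\Delta=cA\eta h^S$. For large $n$ we have $\Delta\le h^\gamma/2$, so there is $\lambda\in[\gamma,2\gamma]$ with $\Delta=h^\gamma(1-\gamma/\lambda)$. Define

$$g(x)=\Delta+h^\gamma\,\frac\gamma\lambda\Big(\frac xh\Big)^\lambda,\qquad m_1=g\,\mathbf 1_{[0,h]}+m_0\,\mathbf 1_{(h,1]}.$$

Then $0\le m_1\le1$ and $m_1(0)-m_0(0)=\Delta$. For $u>0$,

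$$g(hu)-m_0(hu)=\gamma h^\gamma\int_0^{\log u}(e^{\lambda t}-e^{\gamma t})\,dt.$$

Since $h^\gamma(\lambda-\gamma)=\lambda\Delta\le2\gamma\Delta$, it follows that

$$|g(hu)-m_0(hu)|\le\gamma^2\Delta\,(\log u)^2\max(1,u^{2\gamma}). \tag{C.3}$$

For $u\ge1$ we have $(\log u)^2u^{2\gamma}\le16S^{-2}u^S$. Hence $|m_1(x)-g(x)|\le16S^{-2}\gamma^2\Delta\,(x/h)^S$ for all $x$. The kernel $K_\lambda$ in (3) is unbiased for $g$ and has norm at most $A$. Therefore

$$|b_{K_\lambda}(m_1,t)|\le16S^{-2}A\gamma^2\Delta\,(t/h)^S\le64S^{-2}c\,\eta t^S,$$

and $m_1\in\mathcal U^*$ if $c\le S^2/64$. Next use (C.3) for $u\le1$, together with $\int_0^1(\log u)^4du=24$ and (C.1). This gives

$$n\|m_1-m_0\|^2\le24\,nh\,\gamma^4\Delta^2\le384\,c^2\sigma^2q^2.$$

So (C.2) again holds for a small $c$ depending only on $S$.

**Step 4** (lower bound in (b)). Let $\gamma>1/(A-1)$, $r=\gamma/(1+\gamma)$ and $m_0(x)=x^\gamma$. The functions

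$$\sqrt{1+2\gamma}\;x^\gamma\qquad\text{and}\qquad\sqrt{1+2\gamma}\;x^\gamma\{1+(1+2\gamma)\log x\}$$

are orthonormal. Their squared inner products with the constant $1$ are $1-r^2$ and $r^2(1-r^2)$. The residual of $1$ after projection on them has the form $\psi(x)=1+ax^\gamma+bx^\gamma\log x$, and $\|\psi\|=r^2$.

For small $|t|$, the function $m_t(x)=t+(1+at)x^{\gamma+bt}$ lies in $\mathcal U^*$ by (3). It satisfies $\|m_t-m_0-t\psi\|_\infty=O(t^2)$. Take $t=\pm A^2\sigma(z-1)/\sqrt n$. By the law of large numbers, the quantity $D$ of Lemma D.4 tends in probability to $A^2r^2(z-1)$. This limit is below $z-3/4$ if $\gamma$ is close enough to $1/(A-1)$. Under $m_0$, the interval therefore contains both values of $t$ with probability at least $2\Phi(3/4)-1-o(1)$, which exceeds $1/2$ for large $n$. ∎

**Proof of Proposition 3.** (a) Let $m$ belong to a $\Gamma$-invariant class with constants $(A,\eta)$, and let $U$ be uniform on the ball. The proof of Proposition 1(b) gives $K$ with $\|K\|\le A$, $\mathbb EK(U)=1$ and

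$$|\mathbb E\{K(U)\,m(tRU)\}-m(0)|\le\eta t^S\qquad\text{for all }R\in\Gamma,\ t\le1.$$

Average over the Haar measure of $\Gamma$. By transitivity, $m(tRU)$ averages to $\bar m(t^d|U|^d)$. Since $|U|^d$ is uniform on $[0,1]$, we obtain $|b_{\bar K}(\bar m,t^d)|\le\eta t^S$. Jensen's inequality gives $\|\bar K\|\le A$.

(b) Two distinct orbits are disjoint and compact. They therefore have disjoint closed $\Gamma$-invariant neighbourhoods $\Omega_0$ and $\Omega_1$ in the sphere, both of positive measure. Let $\mathcal F_i$ consist of the bounded functions that equal $m(0)$ on the cone over $\Omega_i$. These are $\Gamma$-invariant smoothness classes with constants $(A,0)$ for some finite $A$.

Choose a continuous function $\chi$ from the sphere to $[0,1]$ with $\chi=i$ on $\Omega_i$. Put

$$m_i(x)=i+\{\chi(x/|x|)-i\}\min(1,|x|/\epsilon),\qquad i=0,1.$$

Then $m_i\in\mathcal F_i$ is continuous, takes values in $[0,1]$ and has $m_i(0)=i$. The two functions agree for $|x|\ge\epsilon$, so the two laws are within $n\epsilon^d$ in total variation. Under $m_0$, the interval contains both $0$ and $1$ with probability at least $1-2\alpha-n\epsilon^d$. Let $\epsilon\to0$. ∎

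**Proof of Proposition 4.** The operators $(E_\epsilon g)(x)=\epsilon^{-1/2}g(x/\epsilon)\mathbf 1\{x\le\epsilon\}$ are commuting isometries of $L^2(0,1)$. For $m\in\mathcal F_\epsilon$, the function $m(t\,\cdot)-m(0)$ is annihilated by $I+2E_\epsilon^*$ for every $t\le1$. The required kernels are therefore

$$\frac{(I+2E_\epsilon)1}{1+2\sqrt\epsilon}\qquad\text{and}\qquad\frac{(I+2E_\epsilon)(I+2E_{\epsilon'})1}{(1+2\sqrt\epsilon)(1+2\sqrt{\epsilon'})}.$$

Fix $c>0$. Put $m_\epsilon(0)=c$ and $m_\epsilon=c-c(-2\sqrt\epsilon)^{-k}$ on $(\epsilon^{k+1},\epsilon^k]$ for $k\ge0$. This function belongs to $\mathcal F_\epsilon$, vanishes on $(\epsilon,1]$ and has norm at most $2c$. Hence $m_\epsilon\to0$ weakly as $\epsilon\to0$. We can thus choose $\epsilon_1,\epsilon_2,\dots$ with $|\langle m_{\epsilon_i},m_{\epsilon_j}\rangle|\le1/j$ for $i<j$.

The chi-square divergence of the uniform mixture of the first $k$ laws from $\mathbb P_0$ equals

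$$k^{-2}\sum_{i,j\le k}\exp\{n\langle m_{\epsilon_i},m_{\epsilon_j}\rangle/\sigma^2\}-1,$$

which tends to zero as $k\to\infty$. Under $\mathbb P_0$, an honest interval therefore contains both $0$ and $c$ with probability at least $1-2\alpha>0$. Since $c$ is arbitrary, its length cannot be fixed and finite. ∎

## Appendix D. Technical Lemmas

**Lemma D.1 (Paley–Wiener).** *Let $\Xi$ be holomorphic on $\mathbb H_c$ and real on the real axis. Suppose that $|\Xi(s)|\le b/|1+\kappa s|$ there, where $\kappa>0$ and $1+\kappa c>0$. Then $\Xi=\widetilde g$ for a real function $g$ with*

$$\int_0^1g^2(u)\,u^{2c+1}\,du\le\frac{b^2}{2\kappa(1+\kappa c)}.$$

*Proof.* The right side bounds $(2\pi)^{-1}\int|\Xi(c'+it)|^2dt$ for all $c'>c$. By the Paley–Wiener theorem (Duren, 1970, Chapter 11), $\Xi(c+\cdot)$ is the Laplace transform of a function on $(0,\infty)$ whose squared $L^2$ norm obeys the same bound. Write this function as $g(e^{-t})e^{-(1+c)t}$ and substitute $u=e^{-t}$. ∎

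**Lemma D.2.** *Let $Z_i$ be independent centred elements of a separable Hilbert space, with finite moments of order $p>2$. Put $\Sigma=\sum_i\mathbb E\,Z_i\otimes Z_i$. For every $t>0$,*

$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|>\rho(\Sigma)+t\Big\}\le\frac{3\alpha}4+C_{p,\alpha}\,t^{-p}\sum_i\mathbb E\|Z_i\|^p.$$

*Proof.* The Fuk–Nagaev inequality of Einmahl and Li (2008) gives, for all $\epsilon>0$ and $x>0$,

$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge2\,\mathbb E\Big\|\sum_iZ_i\Big\|+x\Big\}\le\exp\Big\{-\frac{x^2}{(2+\epsilon)\|\Sigma\|_{\rm op}}\Big\}+C_{p,\epsilon}\,x^{-p}\sum_i\mathbb E\|Z_i\|^p.$$

Use $\mathbb E\|\sum_iZ_i\|\le\sqrt{\operatorname{tr}\Sigma}$ and take $x=q\|\Sigma\|_{\rm op}^{1/2}+t$. Finally choose $\epsilon$ so that $(\alpha/2)^{2/(2+\epsilon)}\le3\alpha/4$. ∎

**Lemma D.3.** *For independent integrable elements $\xi_i$ of a separable Hilbert space and $1\le r\le2$,*

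$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^r\le2^r\sum_i\mathbb E\|\xi_i\|^r.$$

*Proof.* Symmetrization and Jensen's inequality bound the left side by $2^r\,\mathbb E(\sum_i\|\xi_i\|^2)^{r/2}$. The map $x\mapsto x^{r/2}$ is subadditive. ∎

**Lemma D.4.** *In a Gaussian model, put $D^2=n\|m_1-m_0\|^2/\sigma^2$ for white noise and $D^2=\sigma^{-2}\sum_i(m_1-m_0)^2(X_i)$ for regression. If an event $\mathcal A$ has $\mathbb P_{m_1}(\mathcal A)\ge1-\alpha$, then for every $d>0$,*

$$\mathbb P_{m_0}(\mathcal A)\ge\Phi(z_{1-\alpha}-d)-\mathbb P(D>d),$$

*where $\Phi$ is the standard normal distribution function. In both models $\mathbb ED^2=n\|m_1-m_0\|^2/\sigma^2$.*

*Proof.* The function $\psi(p)=\Phi\{\Phi^{-1}(p)-d\}$ is increasing and convex. Given the design $X$, the two laws are Gaussian shifts at distance $D$. The Neyman–Pearson lemma gives

$$\mathbb P_{m_0}(\mathcal A\mid X)\ge\psi\{\mathbb P_{m_1}(\mathcal A\mid X)\}-\mathbf 1\{D>d\}.$$

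Take expectations and apply Jensen's inequality. ∎
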